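# The Limit of the Iterates of Interior-Point Algorithms for Semidefinite Optimization Based on a Linear-Growth Kernel Function: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Bai and Roos proved that a primal-dual interior-point algorithm for semidefinite optimization (SDO), based on a kernel function $\psi$ of linear growth, reduces the duality gap in polynomial time. We ask which optimal solution it approaches. We fix the barrier degree $q>1$, the update parameter $\theta$ and a number $u>1$. We use the proximity threshold $\tau=n\psi(u)$ and steps no longer than the default step, and we take the matrix order $n$ large. The answer changes at

$$u_c=\Big(\frac{\beta-\beta^{-q}}{\beta-1}\Big)^{1/q},\qquad \beta=(1-\theta)^{-1/2}.$$

If $u<u_c$, then for every strictly complementary problem and every start in a fixed $\infty$-neighborhood of the $\mu$-center, the iterates converge to the analytic center of the optimal set. If $u>u_c$, which includes the choice $\tau=n$, then the central path of every such problem is repelling once the barrier parameter is small. On an explicit problem, the iterates from generic starts near the center then do not converge at all, and they accumulate within $O(1/n)$ of a rank-one matrix. The convergence and repulsion theorems extend to growth between linear and quadratic. For quadratic growth, convergence holds for every fixed $u$.

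**Keywords:** semidefinite optimization, interior-point methods, kernel functions, large-update methods, analytic center.

*AMS Subject Classification:* **90C22, 90C51**

## 1 Introduction

Interior-point methods (IPMs) are usually judged by how fast they reduce the duality gap. When the optimal solution is not unique, one also wants to know which solution they return. For SDO problems with a strictly complementary solution, the central path tends to the analytic center of the optimal set [9]. Without strict complementarity this can fail [7].

An algorithm need not inherit the limit of the path. For linear optimization (LO), Tapia, Zhang and Ye [13] gave conditions under which primal-dual iterates converge. Gonzaga and Tapia [5] proved that the Mizuno–Todd–Ye method, which uses a narrow neighborhood, finds the analytic center. González-Lima, Tapia and Potra [6] reach the center with long steps by shrinking the neighborhood. The closest result for SDO is that of Luo, Sturm and Zhang [9], where the neighborhood also shrinks to zero. For affine scaling methods the limiting behavior is known to depend on the step length, and it can be chaotic [3, 8, 14].

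Large-update methods based on kernel functions [11] use a wide neighborhood that never shrinks. We know of no result on the limit of their iterates. Wang, Bai and Roos [15] studied such a method for SDO and obtained the bound $O(qn\log\frac n\varepsilon)$. Their kernel, taken from [2], is the case $p=0$ of

$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad 0\le p\le 1,\quad q>1. \tag{1}$$

Iteration bounds for the whole family are in [1, 4].

A heuristic shows why the growth term matters. With infinitesimal steps, each eigenvalue of the scaled iterate obeys $\dot v=-\frac12\psi'(v)$. Suppose all eigenvalues are near $u$, where $\tau=n\psi(u)$. An update of the barrier parameter multiplies them by $\beta=(1-\theta)^{-1/2}$, and the inner steps bring them back to $u$. Small differences between them are thereby multiplied by

$$\kappa(u)=\frac{\beta\,\psi'(u)}{\psi'(\beta u)} . \tag{2}$$

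For quadratic growth $\kappa<1$. For linear growth $\kappa(u)$ crosses $1$ at a finite point $u_c$.

We prove that $u_c$ governs the actual algorithm. The results hold for fixed $p,q,\theta,u$, for large $n$, and for steps at most the default step.

- Below $u_c$, the iterates converge to the analytic center for every strictly complementary problem and every start whose scaled eigenvalues are within a constant $\eta$ of $1$ (Theorem 5.2).
- Above $u_c$, on every strictly complementary problem, a run that starts off the central path at a sufficiently small barrier parameter leaves a fixed neighborhood of the path infinitely often (Theorem 5.3).
- Above $u_c$ and for $p=0$, there is a problem on which generic starts near the center give a nonconvergent sequence that stays close to a rank-one matrix (Theorem 5.4).

Unlike the step-length thresholds for affine scaling, this threshold is not removed by shortening the steps. The main difficulty is the second-order term of a step, which can be of order $n$. It is controlled by a one-sided comparison (Proposition 5.1) and by an estimate of the search direction that holds throughout the wide neighborhood (Lemma 4.3).

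Sections 2 and 3 fix the setting and the algorithm. Section 4 studies a single step, Section 5 contains the three theorems, and Section 6 lists what remains open.

We write $\mathbf S^n$ for the symmetric matrices of order $n$, $E$ for the identity, and $A\bullet B=\operatorname{Tr}(A^TB)$. The norm $\|\cdot\|$ is the Frobenius norm. Further, $[A,B]=AB-BA$ and $A^\circ=A-\frac1n(\operatorname{Tr}A)E$.

## 2 Preliminaries

### 2.1 The central path and its limit

The problem and its dual are

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

We assume that the $A_i$ are linearly independent and that a strictly feasible pair $(X,S)$ exists. Any two feasible pairs satisfy

$$(X-X')\bullet(S-S')=0. \tag{3}$$

The $\mu$-center $(X(\mu),S(\mu))$ is the strictly feasible pair with $XS=\mu E$.

The problem is *strictly complementary* if some optimal pair has $X^*+S^*\succ0$. In a suitable orthonormal basis we then have $X^*=\operatorname{diag}(X_B^*,0)$ and $S^*=\operatorname{diag}(0,S_N^*)$ with positive definite blocks. The *analytic center* $(X^a,S^a)$ is the optimal pair that maximizes $\det X_B$ and $\det S_N$.

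**Theorem 2.1** [9] *For a strictly complementary problem, $(X(\mu),S(\mu))\to(X^a,S^a)$ as $\mu\to0$.* □

### 2.2 Search directions

A *state* is a strictly feasible pair together with a number $\mu>0$. Let $D\succ0$ be the Nesterov–Todd scaling, defined by $D^2SD^2=X$, and put

$$V=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DSD,\qquad \Psi(V)=\operatorname{Tr}\psi(V).$$

The eigenvalues of $V$ are $v_1\ge\dots\ge v_n$. Then $w_i=v_i^2$ are the eigenvalues of $XS/\mu$. Let $\bar w$ be their mean and $\bar v=\sqrt{\bar w}$. We measure the distance to the central path by

$$\zeta=\max_i\Big|\frac{w_i}{\bar w}-1\Big|,\qquad \sigma^2=\sum_i(w_i-\bar w)^2,\qquad \Phi=\sum_i\Phi_i,\quad \Phi_i=\frac{w_i}{\bar w}-1-\log\frac{w_i}{\bar w}.$$

Let $\mathcal L=\{Z\in\mathbf S^n: DA_iD\bullet Z=0,\ i\le m\}$ and $H=\psi'(V)$. The direction of [15] is determined by

$$D_X\in\mathcal L,\qquad D_S\in\mathcal L^\perp,\qquad D_X+D_S=-H .$$

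A step of size $\alpha$ gives

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}. \tag{4}$$

Let $\mathcal R$ be the reflection that is the identity on $\mathcal L$ and minus the identity on $\mathcal L^\perp$. Put

$$\delta=\tfrac12\|H\|,\qquad M=V-\tfrac\alpha2H,\qquad R=\tfrac12(D_X-D_S)=-\tfrac12\mathcal R(H).$$

Then $\|R\|=\delta$, and the new values $w_i^+$ are the eigenvalues of

$$(M+\alpha R)(M-\alpha R)=M^2-\alpha^2R^2+\alpha[R,M]. \tag{5}$$

**Lemma 2.2** *For a strictly complementary problem, a sequence of states with $X\bullet S\to0$ and $\zeta\to0$ satisfies $(X,S)\to(X^a,S^a)$.*

**Proof:** Let $(X_c,S_c)$ be the center with parameter $X\bullet S/n$. By (3), $\operatorname{Tr}X_c^{-1}X+\operatorname{Tr}S_c^{-1}S=2n$. Hence $\Phi$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $X_c^{-1}X$ and $S_c^{-1}S$. Since $\Phi\to0$, these eigenvalues tend to $1$. Now apply Theorem 2.1. □

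## 3 The algorithm

Figure 1 shows the algorithm of [15] with its stopping test removed. We allow any initial value $\mu^0>0$.

> **Input:** $\theta\in(0,1)$; $\tau=n\psi(u)$ with $u>1$; a state with $\Psi(V)\le\tau$.
>
> **repeat**
>
> &emsp; $\mu:=(1-\theta)\mu$ &emsp; (*update*)
>
> &emsp; **while** $\Psi(V)>\tau$ **do** take the step (4) &emsp; (*inner loop*)

Figure 1: Algorithm

An update replaces $V$ by $\beta V$ and does not change $\zeta$. The step sizes may be chosen freely subject to

$$0<\alpha\le\tilde\alpha:=\frac{\varrho}{(p+q)(4\delta+1)},\qquad \varrho=(2\delta+1)^{-1/q}, \tag{6}$$

provided that $\alpha/\tilde\alpha$ stays bounded away from zero. For $p=0$, $\tilde\alpha$ is the default step of [15].

A *run* is the sequence of all states produced. The *length* of a set of steps is the sum of their sizes. A start is *admissible* if $\Psi(V)\le\tau$ and $v_n\ge\beta^{-1/2}$. Every start with all $v_i$ close enough to $1$ is admissible.

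From now on $p,q,\theta,u$ are fixed and are called the *parameters*. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on them. The symbol $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly over problems, runs and states, and $o(\alpha)$ means $\alpha\cdot o(1)$. We take $n$ as large as these estimates require.

## 4 Properties of the kernel function and of the inner steps

### 4.1 Properties of $\psi(t)$

We have $\psi'(t)=t^p-t^{-q}$, and $\psi''$ is positive and decreasing. Define

$$\phi(w)=\sqrt w\,\psi'(\sqrt w)=w^{(1+p)/2}-w^{(1-q)/2}.$$

This function is increasing and concave, with $\phi(1)=0$ and $\phi'(1)=(p+q)/2$. The factor (2) satisfies

$$\kappa(t)=\frac{\beta^2\phi(t^2)}{\phi(\beta^2t^2)}=\beta\,\frac{t^{p+q}-1}{\beta^pt^{p+q}-\beta^{-q}} . \tag{7}$$

On $[1,\infty)$ it increases from $0$ towards $\beta^{1-p}$. Hence $\kappa(t)<1$ if and only if $t<u_c$, where

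$$u_c=\Big(\frac{\beta-\beta^{-q}}{\beta-\beta^p}\Big)^{1/(p+q)}\quad(p<1),\qquad u_c=\infty\quad(p=1).$$

For $p=0$ we have $u_c<(q+1)^{1/q}<2$ and $\psi(2)<1$. So $\tau=n$ always lies above the threshold. For $p=0$, $q=2$, $\theta=\frac12$, the critical value is $n\psi(u_c)\approx0.159\,n$.

### 4.2 The eigenvalues after a step

Part (b) below is Lemma 5.6 of [15] when $p=0$, and its proof follows the same plan. Comparing a product with its symmetric part, as in (d) and (e), is a standard device; see [10].

**Lemma 4.1** *A step satisfying (6) has the following properties.*

(a) $v_n\ge\varrho$, $\ \alpha\varrho^{-q-1}\le\frac1{p+q}$, $\ 4\alpha\delta\le\varrho$, *and* $\ |v_i^+/v_i-1|\le2\alpha\delta/v_n\le\frac12$.

(b) $\Psi(V_+)\le\Psi(V)-\alpha\delta^2$.

(c) $\bar w_+=\bar w-\frac\alpha n\sum_i\phi(w_i)\ge\bar w-\alpha\phi(\bar w)$.

(d) $v_1^+\le v_1-\frac\alpha2\psi'(v_1)$.

(e) $\sigma_+^2=\|(M^2-\alpha^2R^2)^\circ\|^2-\alpha^2\|[R,M]\|^2$.

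**Proof:** (a) If $v_n<1$, then $v_n^{-q}-1\le|\psi'(v_n)|\le2\delta$. This gives $v_n\ge\varrho$, and the next two bounds follow from (6). With $e=2\alpha\delta/v_n$, both $V+\alpha D_X$ and $V+\alpha D_S$ lie between $(1-e)V$ and $(1+e)V$. The eigenvalues of a product of two positive definite matrices are monotone in each factor, which gives the last bound.

(b) Since $\psi(e^x)$ is convex, [11, Proposition 5.2.6] (see also [15, Lemma 4.8]) gives $\Psi(V_+)-\Psi(V)\le f(\alpha)$, where

$$f(s)=\tfrac12\big(\Psi(V+sD_X)+\Psi(V+sD_S)\big)-\Psi(V).$$

We have $f(0)=0$ and $f'(0)=-2\delta^2$. In an eigenbasis of $A$, the second derivative of $\Psi$ at $A$ in direction $Z$ is $\sum_{i,j}\psi'[\lambda_i,\lambda_j]Z_{ij}^2$. The divided differences here are at most $\psi''(\lambda_{\min}(A))$. Hence $f''(s)\le2\delta^2(p+q)(\varrho-2s\delta)^{-q-1}$, and

$$f'(s)\le-2\delta^2+\tfrac{p+q}q\,\delta\,\big[(\varrho-2s\delta)^{-q}-\varrho^{-q}\big].$$

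The bracket is convex in $s$ and vanishes at $0$. By Bernoulli's inequality it is at most $2\delta$ at $s=\frac{p+q}q\tilde\alpha$. So $f'(s)\le-2\delta^2(1-s/\tilde\alpha)$ on $[0,\tilde\alpha]$. Integration gives (b).

(c) Use $D_X\bullet D_S=0$ and the concavity of $\phi$.

(d) A real eigenvalue of a real matrix is at most the largest eigenvalue of its symmetric part. By (5), $w_1^+\le\lambda_{\max}(M)^2$. By (a), $\alpha\psi''\le1$ on $[\varrho,\infty)$, so $t-\frac\alpha2\psi'(t)$ is increasing there.

(e) Subtract $\bar w_+E$ from (5) and take the trace of the square. The commutator is skew-symmetric. □

We call an inner step *bounded* if it is taken from a state where $w_1$ is at most a given constant that depends only on the parameters.

**Lemma 4.2** *In a run from an admissible start, the following hold from the first update on.*

(a) *Always $\bar w>1$, and $\bar w\ge\beta$ just after each update. An inner step multiplies $\bar w-1$ by at least $1-\alpha(p+q)/2\ge\frac12$.*

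(b) *Always $\Psi(V)=O(n)$. In each inner loop $\sum\alpha\delta^2=O(n)$. Just before each update $\sum_iv_i\le nu$.*

(c) *Every inner step has $\delta\|V\|\ge\tau/4$, and every inner loop is finite.*

(d) *A bounded step has $\delta=\Omega(\sqrt n)$, and $\alpha$, $\alpha\delta$ and $\alpha/v_n^2$ are $o(1)$. The bounded steps of one inner loop have length $O(1)$.*

**Proof:** Part (a) follows from Lemma 4.1(c) and $\phi(w)\le\phi'(1)(w-1)$. For (b), use $\psi(\beta t)=O(1+\psi(t))$, Lemma 4.1(b) and Jensen's inequality.

For (c), convexity and $\|V\|\ge\sqrt n$ give

$$\tau<\Psi(V)\le H\bullet(V-E)\le4\delta\|V\|.$$

For fixed $n$, part (b) keeps $V$ in a compact set of positive definite matrices. So $\alpha\delta^2$ is bounded away from zero, and each loop ends.

In (d) we have $\|V\|=O(\sqrt n)$, so $\delta=\Omega(\sqrt n)$ by (c). The rest follows from (6), $v_n\ge\varrho$, $q>1$ and (b). □

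### 4.3 The search direction for small $\mu$

The next lemma is the only estimate that uses strict complementarity. The block scaling in its proof is familiar from the study of central and weighted paths [9, 12]. What matters here is that the constant $4$ is independent of $n$, and that the state need not be close to the path.

**Lemma 4.3** *Let the problem be strictly complementary and let $b\ge1$. There is a nondecreasing function $\omega$, depending on the problem and on $b$, with $\omega(\mu)\to0$ as $\mu\to0$, such that the following holds. For every state with $1/b\le v_n\le v_1\le b$ there is a symmetric orthogonal matrix $U$ with*

$$\|\mathcal R(E)-U\|\le4\,\frac{v_1}{v_n}\sqrt\Phi+\omega(\mu). \tag{8}$$

**Proof:** Take any sequence of such states with $\mu\to0$. It suffices to show that $V$ and $\mathcal L$ converge along a subsequence, and that their limits satisfy (8) with $\omega=0$.

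Use the block form of Section 2.1, and put

$$G=\operatorname{diag}(E_B,\sqrt\mu\,E_N),\qquad \hat X=G^{-1}XG^{-1},\qquad \hat S=\mu^{-1}GSG.$$

Applying (3) with a fixed strictly feasible pair shows that $X$ and $S$ are bounded. Applying it with $(X^*,S^*)$ gives $X^*\bullet S+X\bullet S^*=n\mu\bar w$, so $X_N/\mu$ and $S_B/\mu$ are bounded. Thus $\hat X$ and $\hat S$ are bounded. So are their inverses, because $\hat X\hat S$ has the eigenvalues $w_i$.

The matrix $F=\mu^{-1/4}D^{-1}G$ satisfies

$$F\hat XF^T=V=F^{-T}\hat SF^{-1}.$$

Hence $F$ and $F^{-1}$ are bounded. We pass to a subsequence on which all these matrices converge.

Let $\mathcal L_0=\{Z: A_i\bullet Z=0,\ i\le m\}$ and $\mathcal L_\mu=G^{-1}\mathcal L_0G^{-1}$, so that $\mathcal L=F\mathcal L_\mu F^T$. Choose a basis of $\mathcal L_0$ in echelon form with respect to the blocks $NN$, $BN$, $BB$, in this order. After scaling and normalization, each basis element converges to its leading block. So $\mathcal L_\mu$ converges to a space $\mathcal L_*$ that is the direct sum of its three block parts. The same is then true of $\mathcal L_*^\perp$.

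We have $\hat X-X^*\in\mathcal L_\mu$ and $\hat S-S^*\in\mathcal L_\mu^\perp$. Let $\Pi=\operatorname{diag}(0,E_N)$. The block structure gives, in the limit,

$$\Pi\hat X+\hat X\Pi\in\mathcal L_*,\qquad (E-\Pi)\hat S+\hat S(E-\Pi)\in\mathcal L_*^\perp .$$

From here on all symbols denote limits. Put $\Theta=F(2\Pi-E)F^{-1}$. The two inclusions become

$$V+\tfrac12(\Theta V+V\Theta^T)\in\mathcal L,\qquad V-\tfrac12(\Theta^TV+V\Theta)\in\mathcal L^\perp .$$

Write $\Theta=J+K$ with $J$ symmetric and $K$ skew-symmetric. Taking the sum and the difference of these two matrices, we obtain

$$\mathcal R\big(2V+[K,V]\big)=JV+VJ. \tag{9}$$

The symmetric part of $\Theta^2=E$ reads $J^2=E+K^TK$. Since $\mathcal R$ is an isometry, in an eigenbasis of $V$ we have

$$4\sum_iv_i^2+\sum_{i,j}(v_i-v_j)^2K_{ij}^2=\sum_{i,j}(v_i+v_j)^2J_{ij}^2 .$$

Using $\sum_jJ_{ij}^2=1+\sum_jK_{ij}^2$, this simplifies to

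$$\|V^{1/2}KV^{1/2}\|^2+\|V^{1/2}JV^{1/2}\|^2=n\bar w .$$

Since $|\det J|\ge1$, the arithmetic-geometric mean inequality bounds the second term from below by $n(\det V)^{2/n}=n\bar w\,e^{-\Phi/n}$. Hence the first term is at most $\bar w\Phi$, and

$$\|K\|\le\bar v\sqrt\Phi/v_n .$$

Let $U=\operatorname{sign}J$. Then $\|J-U\|^2\le\operatorname{Tr}(J^2-E)=\|K\|^2$. The matrix $\Delta=V-\bar vE$ satisfies $\|\Delta\|\le\bar v\sqrt\Phi$, because $(\sqrt x-1)^2\le x-1-\log x$. By (9),

$$2\bar v\big(\mathcal R(E)-U\big)=U\Delta+\Delta U+(J-U)V+V(J-U)-\mathcal R\big(2\Delta+[K,V]\big).$$

The right-hand side has norm at most $4\|\Delta\|+3v_1\|K\|$. This proves (8). □

By Lemma 4.2(b), one value of $b$, depending on $n$, serves for all runs from admissible starts. We fix the corresponding function $\omega$.

**Lemma 4.4** *In a run from an admissible start on a strictly complementary problem, every bounded step satisfies*

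$$\sigma_+^2\le\big(1-2\alpha\phi'(w_1)+o(\alpha)\big)\sigma^2+\alpha\,\omega(\mu)^2. \tag{10}$$

*If in addition $w_n\ge\frac12$, then*

$$\sigma_+^2\ge\big(1-2\alpha\phi'(w_n)-o(\alpha)\big)\sigma^2-\alpha\,\omega(\mu)^2. \tag{11}$$

**Proof:** Work in an eigenbasis of $V$. Put $h=\psi'(\bar v)$, so that $0<h=O(1)$, and let $Q=H-hE$. With $U$ from (8), write $R=-\frac h2U+Y$. Then

$$\|Y\|^2\le\tfrac12\|Q\|^2+O(\Phi/v_n^2+\omega^2). \tag{12}$$

Also $\|Y\|\le\delta+\frac h2\sqrt n=O(\delta)$. Define

$$\bar m=\bar v-\tfrac\alpha2h,\qquad T=M^2-\bar m^2E,\qquad Z=\tfrac h2(UY+YU)-Y^2 .$$

Since $U^2=E$, the matrices $M^2-\alpha^2R^2$ and $T+\alpha^2Z$ differ by a multiple of $E$. By Lemma 4.2(d), $\alpha\|Z\|=o(1)\|Y\|$.

*Proof of (10).* Lemma 4.1(e) gives $\sigma_+\le\|T+\alpha^2Z\|$. As $T\succeq-\bar wE$, we have

$$T\bullet Z\le h\|T\|\|Y\|+\bar w\|Y\|^2.$$

Moreover $2\alpha^2h\|T\|\|Y\|\le\alpha^{3/2}\|T\|^2+\alpha^{5/2}h^2\|Y\|^2$. So for large $n$,

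$$\sigma_+^2\le(1+\alpha^{3/2})\|T\|^2+3\bar w\alpha^2\|Y\|^2 .$$

Insert (12) and use $\alpha/v_n^2=o(1)$. This gives $\sigma_+^2\le\sum_it_i+\alpha\omega^2$, where

$$t_i=(1+\alpha^{3/2})T_{ii}^2+\tfrac32\bar w\alpha^2Q_{ii}^2+o(\alpha)\Phi_i .$$

It remains to show that

$$t_i\le\big(1-2\alpha\phi'(w_1)+o(\alpha)\big)(w_i-\bar w)^2. \tag{13}$$

Let $\epsilon>0$ be a small constant that depends only on the parameters.

First suppose $v_i<\epsilon$, and put $y=v_i^{1-q}\ge\epsilon^{1-q}$. By Lemma 4.1(a),

$$\alpha y\le w_i,\qquad \alpha v_i^{-2q}\le y,\qquad M_{ii}\le\tfrac32v_i<\bar m .$$

Also $M_{ii}^2\ge w_i-\alpha\phi(w_i)\ge w_i+\alpha(y-1)$. Hence $0\le-T_{ii}\le\bar w-w_i-\alpha(y-1)$. For $\epsilon$ small enough it follows that

$$T_{ii}^2\le(\bar w-w_i)^2-\alpha(y-1)(2\bar w-3\epsilon^2)\le(\bar w-w_i)^2-1.9\,\alpha\bar wy .$$

Likewise $\alpha Q_{ii}^2\le\alpha(v_i^{-q}+h)^2\le1.1\,y$, and $\Phi_i=O(y)$. Therefore

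$$t_i\le(\bar w-w_i)^2-\big(\tfrac14-o(1)\big)\alpha\bar wy .$$

This implies (13) once $\epsilon^{1-q}\ge5(p+q)\bar w$, since $2\phi'(w_1)\le p+q$. We fix such an $\epsilon$.

Now suppose $v_i\ge\epsilon$. On $[\epsilon^2,w_1]$, the function

$$w\mapsto\big(\sqrt w-\tfrac\alpha2\psi'(\sqrt w)\big)^2 \tag{14}$$

has derivative $1-\alpha\phi'(w)+O(\alpha^2)$. As $\phi'$ is decreasing,

$$|T_{ii}|\le\big(1-\alpha\phi'(w_1)+O(\alpha^2)\big)|w_i-\bar w|.$$

Both $Q_{ii}^2$ and $\Phi_i$ are $O((w_i-\bar w)^2)$, so (13) holds in this case too.

*Proof of (11).* Now $\|Q\|$ and $\sqrt\Phi$ are $O(\sigma)$, so $\|Y\|=O(\sigma+\omega)$. We have $\|T^\circ\|^2=\frac1{2n}\sum_{i,j}(T_{ii}-T_{jj})^2$. The derivative of (14) therefore gives

$$\big(1-\alpha\phi'(w_n)-O(\alpha^2)\big)\sigma\le\|T^\circ\|=O(\sigma).$$

Next, $\alpha^2\|Z\|=o(\alpha)(\sigma+\omega)$. Finally,

$$[R,M]=-\tfrac h2[U,M-\bar mE]+[Y,M]$$

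has norm $O(\sigma+\omega)$. Substituting these three estimates in Lemma 4.1(e) proves (11). □

## 5 The limit of the iterates

Both general theorems use the normalized spread

$$\nu=\sigma/\phi(\bar w).$$

It is defined from the first update on. By (7), each later update multiplies $\nu$ by exactly $\kappa(\bar v)$, where $\bar v$ is taken just before the update.

### 5.1 Convergence below the threshold

Let $u<u_c$, and fix $u'\in(u,u_c)$ depending only on the parameters. The following result does not need strict complementarity.

**Proposition 5.1** *For every sufficiently small $g>0$ there are $\eta>0$ and $n_0$, depending only on $g$ and the parameters, with the following property. If $n\ge n_0$ and the start has $|v_i-1|\le\eta$ for all $i$, then $v_1\le u'$ just before every update. From the first update on,*

$$v_1\le\beta u',\qquad \bar w-1=\Omega(1),\qquad w_1-\bar w=O(g),$$

*with constants that do not depend on $g$.*

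**Proof:** Let $I$ be a primitive of $1/\phi$ on $(1,\infty)$. It is increasing and concave. Put

$$\Gamma=I(w_1)-I(\bar w)=\int_{\bar w}^{w_1}\frac{dw}{\phi(w)} .$$

We show by induction that $v_1\le\beta u'$ and $\Gamma\le g$ just after each update. For small $\eta$ this is true at the first update.

In the inner loop that follows, $v_1$ does not increase, by Lemma 4.1(d). So all its steps are bounded and its length is $O(1)$. Lemma 4.2(a) then gives $\bar w-1=\Omega(1)$ throughout the loop. By Lemma 4.1(c) and (d),

$$I(\bar w_+)\ge I(\bar w)-\alpha-O(\alpha^2),\qquad I(w_1^+)\le I(w_1)-\alpha+O(\alpha^2).$$

Since $\sum\alpha^2=o(1)$, we get $\Gamma\le g+o(1)\le2g$ throughout the loop. Thus $w_1-\bar w\le\phi(w_1)\Gamma=O(g)$.

When the loop ends, Lemma 4.2(b) gives $\bar w\le\frac{v_1}n\sum_iv_i\le uv_1$. Hence $v_1\le u+O(g)\le u'$ if $g$ is small. By (7), the next update replaces $\Gamma$ by

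$$\int_{\bar w}^{w_1}\frac{\kappa(\sqrt w)}{\phi(w)}\,dw\le\kappa(u')\,(g+o(1)).$$

Since $\kappa(u')<1$, this is at most $g$ for large $n$. □

**Theorem 5.2** *Let $0\le p\le1$ and $u<u_c$. There are $\eta>0$ and $n_0$, depending only on $p,q,\theta,u$, such that the following holds. Take any strictly complementary problem of order $n\ge n_0$, any $\mu^0>0$, and any start with $|v_i-1|\le\eta$ for all $i$. Then $\zeta\to0$, and the whole sequence of iterates $(X,S)$ converges to the analytic center.*

**Proof:** We use Proposition 5.1, with $g$ to be chosen. In an inner step, Lemma 4.1(c) gives

$$\phi(\bar w_+)\ge\phi(\bar w)\big(1-\alpha\phi'(\bar w)-O(\alpha^2)\big).$$

Also $\phi'(\bar w)-\phi'(w_1)=O(g)$. Together with (10), this yields

$$\nu_+^2\le\big(1+O(g\alpha)+o(\alpha)\big)\nu^2+O(\alpha)\,\omega(\mu)^2. \tag{15}$$

Let $\nu_k$ and $\mu_k$ be the values just after the $k$-th update. Each loop has length $O(1)$, so

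$$\nu_{k+1}^2\le\kappa(u')^2e^{O(g)+o(1)}\,\nu_k^2+O\big(\omega(\mu_k)^2\big).$$

Choose $g$, and then $n_0$, so that the coefficient of $\nu_k^2$ is at most a constant below $1$.

Now fix the problem. As $k\to\infty$ we have $\omega(\mu_k)\to0$, and hence $\nu_k\to0$. By (15), $\nu\to0$ along the whole run, so $\zeta\to0$. Since $X\bullet S=n\mu\bar w\to0$, Lemma 2.2 completes the proof. □

### 5.2 Repulsion above the threshold

Now let $p<1$ and $u>u_c$. Put $u'=(u+u_c)/2$, so that $\kappa(u')>1$.

**Theorem 5.3** *Let $p<1$ and $u>u_c$. There are $\zeta_0>0$ and $n_0$, depending only on $p,q,\theta,u$, such that the following holds. For every strictly complementary problem of order $n\ge n_0$ and every $r>0$, there is $\mu_*>0$ such that each run from an admissible start with $\mu^0\le\mu_*$ and $\zeta\ge r$ contains infinitely many states with $\zeta\ge\zeta_0$.*

**Proof:** Let $\zeta_0\le\frac12$ be small. Suppose that $\zeta<\zeta_0$ from some state on, and let $z$ be the first state with this property. After the first update, any state with $\zeta<\zeta_0$ has $\frac12\le w_n\le w_1=O(1)$, by Lemma 4.2(a) and (b).

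We claim that $\zeta\ge r':=\min(r,\zeta_0/2)$ at $z$. This is clear if $z$ is the start. Otherwise $z$ results from an inner step taken at a state with $\zeta\ge\zeta_0$. By Lemma 4.1(a), that state has $v_n=\Omega(1)$ and $v_1=O(1)$. So the step is bounded and $\alpha\delta/v_n=o(1)$. By Lemma 4.1(a) again, it changes $\zeta$ by $o(1)$. This proves the claim.

Updates alone would make $\Psi$ unbounded, so some inner step is taken at or after $z$. Consider the run from the first such step on. At that moment $\nu\ge\zeta\ge r'$.

For small $\zeta_0$ we have $\psi(\sqrt{1-\zeta_0})<\psi(u)$. Then $\Psi(V)>\tau$ forces $v_1>u$. So every inner step begins and ends with

$$\bar w\ge u^2/(1+\zeta_0)-o(1)\ge u'^2.$$

Therefore every later update multiplies $\nu$ by at least $\kappa(u')$. Also $\nu=O(\sqrt n)$ throughout.

In an inner step, $\bar w_+\le\bar w-\alpha\phi(w_n)$. By concavity,

$$\phi(\bar w_+)\le\phi(\bar w)\big(1-\alpha\phi'(\bar w)+O(\zeta_0\alpha)\big).$$

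Since $\phi'(w_n)\le\phi'(\bar w)+O(\zeta_0)$, inequality (11) gives

$$\nu_+^2\ge\big(1-O(\zeta_0\alpha)-o(\alpha)\big)\nu^2-O(\alpha)\,\omega(\mu^0)^2 .$$

So a loop, or the remaining part of one, together with the next update replaces $\nu^2$ by at least

$$\kappa(u')^2e^{-O(\zeta_0)-o(1)}\,\nu^2-O\big(\omega(\mu^0)^2\big).$$

Choose $\zeta_0$ and $n_0$ so that the coefficient of $\nu^2$ is at least a constant $\lambda>1$. Choose $\mu_*$ so that the subtracted term is at most $\frac{\lambda-1}2r'^2$. Then $\nu^2$ grows by a factor of at least $\frac{\lambda+1}2$ in every outer iteration. This contradicts $\nu=O(\sqrt n)$. □

### 5.3 Failure of convergence

Theorem 5.3 does not by itself prevent convergence, since the optimal solution may be unique. To see that Theorem 5.2 is sharp for the kernel of [15], consider

$$\min\{0\bullet X:\ \operatorname{Tr}X=1,\ X\succeq0\}. \tag{16}$$

This problem is strictly complementary, and $X(\mu)=X^a=E/n$ for all $\mu$.

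**Theorem 5.4** *Let $p=0$, $u>u_c$ and $n\ge n_0(q,\theta,u)$. Run the algorithm on (16) from an admissible start $X^0$ whose largest eigenvalue is simple, with unit eigenvector $x$. Then all sufficiently late iterates satisfy $\|X-xx^T\|=O(1/n)$. Every sufficiently late inner loop contains iterates with*

$$1-\lambda_{\max}(X)=\frac{1-\theta+o(1)}{n\,\psi(u)^2}\qquad\text{and with}\qquad 1-\lambda_{\max}(X)=\frac{1+o(1)}{n\,\psi(u)^2}.$$

*In particular, the iterates do not converge.*

**Proof:** *The recursion.* Here $S$ is a multiple of $E$, $X=V^2/\operatorname{Tr}V^2$, and $\mathcal L^\perp$ is spanned by $V$. Hence $D_S=-\gamma V$ and $D_X=\gamma V-H$, where $\gamma=H\bullet V/\|V\|^2$. The eigenvectors never change, and

$$w_i^+=(1-\chi)\big(w_i-a\phi(w_i)\big),\qquad \chi=\alpha^2\gamma^2,\quad a=\frac\alpha{1+\alpha\gamma}. \tag{17}$$

We have $|\gamma|\le2\delta/\|V\|$ and $\alpha\delta\le\frac14$. So $|\alpha\gamma|\le\frac1{2\sqrt n}$ and $a=(1+o(1))\alpha$. By Lemma 4.2(c),

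$$\chi\le\frac{\alpha\delta^2}{\delta\|V\|^2}\le\frac{4\alpha\delta^2}{\tau\sqrt n}.$$

Thus $\sum\chi=O(n^{-1/2})$ in each loop.

As long as $w_n\ge1-o(1)$, we have $a\phi'\le\frac12+o(1)$ on $[\min(w_n,1),\infty)$. On this interval the map $w\mapsto w-a\phi(w)$ is strictly increasing and moves each point towards $1$. So a step preserves the strict order of the eigenvalues, and it multiplies $\min(w_n,1)$ by at least $1-\chi$. By induction, $w_n\ge1$ just after each update, and

$$w_n\ge1-O(n^{-1/2}) \tag{18}$$

from the first update on. In particular $|\psi'|\le1$ on the range of the $v_i$.

*The value of $\Psi$.* By (17),

$$|v_i^+-v_i|\le a|\psi'(v_i)|+O(\chi v_i). \tag{19}$$

Since $\sum_i|\psi'(v_i)|\le2\delta\sqrt n$ and $\sum_iv_i=O(n)$, a step changes $\Psi$ by $O(\sqrt n)$. By (18), later updates do not decrease $\Psi$. So $\Psi(V)\ge\tau-O(\sqrt n)$ from the first inner step on. It follows that

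$$v_2\ge u'\qquad\text{or}\qquad v_1=\Omega(n). \tag{20}$$

Indeed, $v_2<u'$ implies $\psi(v_1)\ge n(\psi(u)-\psi(u'))-O(\sqrt n)$.

*Separation of the largest eigenvalue.* Put

$$\ell=\frac{\max(\phi(w_2),0)}{w_1-w_2}.$$

If $w_2\le1$, an inner step gives $\ell_+=0$. If $w_2>1$, concavity of $\phi$ gives

$$\phi(w_2^+)\le(1-a\phi'(w_2))\,\phi(w_2),\qquad w_1^+-w_2^+\ge(1-\chi)(1-a\phi'(w_2))(w_1-w_2).$$

In both cases $\ell_+\le\ell/(1-\chi)$. So a loop multiplies $\ell$ by at most $1+o(1)$.

An update with $v_2\ge u'$ divides $\ell$ by $\kappa(v_2)\ge\kappa(u')>1$. By (20), an update with $v_2<u'$ results in $\ell=O(n^{-2})$. Hence $\ell=O(n^{-2})$ at all sufficiently late states.

Since $v_1=O(n)$, late states have $\phi(w_2)\le\ell w_1=O(1)$. They also have $v_1=\Omega(n)$. This follows from (20) if $v_2<u'$, and from $w_1\ge\phi(w_2)/\ell$ otherwise. Thus

$$v_2=O(1),\qquad v_1=\Omega(n),\qquad \|X-xx^T\|=O(1/n).$$

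*The oscillation.* Consider a late loop after steps of total length $t$. By (19), $v_1$ has decreased by $O(t+\sqrt n)$. By (17) and $v_2=O(1)$, we have $w_2\le1+O(e^{-\Omega(t)})$.

Call a loop *long* if its length is at least $\sqrt n$. An update followed by a loop that is not long multiplies $v_1$ by $\beta-o(1)$. Since $v_1=O(n)$, some late loop is long.

At the end of a long loop, (18) gives $v_i=1+O(n^{-1/2})$ for $i\ge2$. These eigenvalues contribute $O(1)$ to $\Psi$. Since $\psi(t)=t+O(1)$ for $t\ge1$, we get $v_1=\tau+O(\sqrt n)$.

The next loop must bring $v_1$ from $\beta\tau+O(\sqrt n)$ down to at most $\tau+O(1)$. So its length is $\Omega(n)$, and by induction the same holds for all later loops. At the first state of such a loop with $t\ge\sqrt n$, we have

$$v_1=\beta\tau+O(\sqrt n),\qquad v_i=1+O(n^{-1/2})\quad(i\ge2).$$

Evaluating $1-\lambda_{\max}(X)=\sum_{i\ge2}w_i\big/\sum_iw_i$ at this state and at the end of the loop gives the two stated values. □

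**Remark 5.5** Once $v_1\approx\tau$ and all other eigenvalues are near $1$, the induction above does not use $u>u_c$. So for $p=0$, any fixed $u>1$ and large $n$, the start on (16) with $\psi(v_1)=\tau$ and $v_2=\dots=v_n=1$ gives the same oscillation. The hypothesis on the start in Theorem 5.2 therefore cannot be weakened to $\Psi(V)\le\tau$.

## 6 Conclusions and remarks

The complexity analysis of [15] treats all thresholds $\tau=O(n)$ alike, but the limit of the iterates depends on the ratio $\tau/n$. For large $n$ and $\tau/n<\psi(u_c)$, the algorithm finds the analytic center of every strictly complementary problem from a well-centered start, although its neighborhood never shrinks. For $\tau/n>\psi(u_c)$ the central path is unstable, and with linear growth the output can be close to an extreme point of the optimal set. This matters whenever the output is used to estimate the maximal rank of an optimal solution.

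Several questions remain. Firstly, we have not estimated $n_0$ or treated the case $u=u_c$. Secondly, steps longer than (6), such as those from an exact line search, are not covered. Thirdly, above the threshold we have described the accumulation points only for problem (16). It would be interesting to know whether a single eigenvalue comes to dominate on every strictly complementary problem from almost every start. Finally, Proposition 5.1 holds without strict complementarity, but we do not know whether the iterates then converge.

## References

[1] Bai, Y.Q., Lesaja, G., Roos, C., Wang, G.Q. and El Ghami, M.: A class of large-update and small-update primal-dual interior-point algorithms for linear optimization. *Journal of Optimization Theory and Applications*, 138, 2008, 341–359.

[2] Bai, Y.Q. and Roos, C.: A primal-dual interior-point method based on a new kernel function with linear growth rate. *Proceedings of Industrial Optimization Symposium and Optimization Day*, Australia, 2002.

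[3] Bruin, H., Fokkink, R., Gu, G. and Roos, C.: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. *Chaos*, 24, 2014, 043132.

[4] El Ghami, M., Roos, C. and Steihaug, T.: A generic primal-dual interior-point method for semidefinite optimization based on a new class of kernel functions. *Optimization Methods and Software*, 25, 2010, 387–403.

[5] Gonzaga, C.C. and Tapia, R.A.: On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. *SIAM Journal on Optimization*, 7, 1997, 47–65.

[6] González-Lima, M.D., Tapia, R.A. and Potra, F.A.: On effectively computing the analytic center of the solution set by primal-dual interior-point methods. *SIAM Journal on Optimization*, 8, 1998, 1–25.

[7] Halická, M., de Klerk, E. and Roos, C.: On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12, 2002, 1090–1099.

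[8] Hall, L.A. and Vanderbei, R.J.: Two-thirds is sharp for affine scaling. *Operations Research Letters*, 13, 1993, 197–201.

[9] Luo, Z.-Q., Sturm, J.F. and Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM Journal on Optimization*, 8, 1998, 59–81.

[10] Monteiro, R.D.C.: Primal-dual path-following algorithms for semidefinite programming. *SIAM Journal on Optimization*, 7, 1997, 663–678.

[11] Peng, J., Roos, C. and Terlaky, T.: *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*. Princeton University Press, 2002.

[12] Preiß, M. and Stoer, J.: Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Mathematical Programming*, 99, 2004, 499–520.

[13] Tapia, R.A., Zhang, Y. and Ye, Y.: On the convergence of the iteration sequence in primal-dual interior-point methods. *Mathematical Programming*, 68, 1995, 141–154.

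[14] Tsuchiya, T. and Muramatsu, M.: Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5, 1995, 525–551.

[15] Wang, G.Q., Bai, Y.Q. and Roos, C.: Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function. *Journal of Mathematical Modelling and Algorithms*, 4, 2005, 409–433. Lemma numbers refer to the preprint of May 22, 2004.
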